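\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{Contracting reflected autoregressive processes with dependencies:\\ determinant formulas in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the queueing recursion $W_n=[V_nW_{n-1}+B_n-A_n]^+$ in $\R_+^d$. The multiplier, service times and interarrival times of one step may be dependent, and the random matrices $V_n$ uniformly contract a weighted $\ell^1$ norm. Suppose that the increment has a light upper tail and contains a summand with a bounded, exponentially decaying conditional density. We then obtain the transient transform as a ratio of two entire functions, with no rationality assumption and no sign condition on $V_n$. The denominator is expressed through the periodic solutions of the recursion, and the stationary transform is a ratio of two series that converge faster than geometrically.

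For nonnegative matrices and conditionally independent phase-type delays we evaluate all terms explicitly. If the service times are light-tailed, the $n$th term is $O(\exp(-cn^{1+1/d}))$, and this exponent is optimal. A second expansion allows heavy-tailed service times. It requires exponential delays whose rates are the weights of the norm, and that the corresponding rows of $V_n$ be bounded away from zero. In dimension one, for finitely many positive multipliers and nonresonant rates, we also evaluate the determinant of the linear system produced by the known iterative method and show that it does not vanish.
\end{abstract}

\section{Introduction}
The subject of this paper is the recursion
\begin{equation}\label{rec}
W_n=[V_nW_{n-1}+Y_n]^+,\qquad Y_n=B_n-A_n,\qquad n=1,2,\ldots,
\end{equation}
with $W_0=w\in\R_+^d$. Here $V_n$ is a real $d\times d$ matrix, $B_n$ and $A_n$ are vectors of service and interarrival times, and the positive part is taken coordinatewise. The pairs $(V_n,Y_n)$ are i.i.d.\ copies of a pair $(V,Y)$. Within one step all variables may be dependent, and the matrices need not commute. With a companion matrix, \eqref{rec} includes the scalar recursion of order $p$,
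\begin{equation}\label{arp}
W_n=[a_1W_{n-1}+\dots+a_pW_{n-p}+B_n-A_n]^+ .
\end{equation}

We assume throughout that there are constants $u_1,\ldots,u_d>0$ and $\rho\in(0,1)$ with
\begin{equation}\tag{C}\label{C}
\sum_{i=1}^du_i|V_{ij}|\le\rho u_j,\qquad j=1,\ldots,d,\quad\text{almost surely}.
\end{equation}
Thus $\|Vx\|\le\rho\|x\|$ for the norm $\|x\|=\sum_iu_i|x_i|$. For a constant nonnegative matrix, such $u$ and $\rho$ exist exactly when the spectral radius is less than one. Our aim is to determine
\[
Z_w(r,s)=\sum_{n\ge0}r^nz_n(s),\qquad z_n(s)=E(e^{-s\cdot W_n}\mid W_0=w),
\]
and the stationary Laplace--Stieltjes transform (LST) $Z(s)$, for $\operatorname{Re}s_i\ge0$.

The scalar recursion with a constant multiplier in $(0,1)$ was solved by Boxma, Mandjes and Reed \cite{BMR}. Random multipliers were treated in \cite{BLMP,Huang}, subordinators in \cite{BLM}, and semi-linear dependence in \cite{BM}. The underlying functional equations were studied in \cite{ABR}. Our starting point is the work of Dimitriou and Fiems \cite{DF}, who analyse many dependence structures for $d=1$. Under rationality assumptions they express the transforms as infinite sums of products. These contain finitely many constants, to be found from a linear system whose solvability is not proved; a similar gap is noted in \cite[Remark 2]{BLMP}. They name the multivariate case as a challenging open direction.

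Markov-modulated versions have since been studied in \cite{D24,DA}. The closest result to ours is due to Dimitriou and Adan \cite[Section 4.2 and Theorem 32]{DA}. For a constant matrix with entries in $[0,1)$ they derive an equation for the joint stationary LST, of the form that \eqref{op} below gives with one exponential phase per coordinate. They solve it by iteration when $s\mapsto V^Ts$ is a contraction.

Our contribution, always under \eqref{C}, is the following.
\begin{enumerate}
\item[(i)] We remove rationality and nonnegativity in every dimension. Let $Y$ be the sum of a vector whose positive part has an exponential moment and a vector with a bounded, exponentially decaying conditional density. Then $Z_w(\cdot,s)$ is a ratio of entire functions. Moreover, $Z(s)$ is a ratio of two series with terms $O(C^nn^{-n/2})$, and the denominator is positive (Theorem \ref{thm:gen}). This covers parallel queues with a common, arbitrary renewal arrival stream and service times with such a density.
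\item[(ii)] For random nonnegative matrices and conditionally independent phase-type delays, we evaluate all terms of these series explicitly, with no unknown constants. If the service times have an exponential moment, the terms are $O(\exp(-cn^{1+1/d}))$ (Theorem \ref{thm:ph}). The exponent cannot be improved (Proposition \ref{prop:sharp}). Plain iteration, by comparison, converges in general only geometrically.
\item[(iii)] Suppose that the delays are exponential with rates $u_i$ and that the corresponding rows of $V$ are bounded away from zero. Then a second expansion attains the same rate with no moment assumption in the transient case, and with a logarithmic moment in the stationary case (Theorem \ref{thm:heavy}). This solves \eqref{arp} for Poisson arrivals and general service times when $a_j>0$ and $\sum_ja_j<1$.
\item[(iv)] For $d=1$, finitely many multipliers in $(0,1)$ and nonresonant rates, the determinant of the linear system is the exponential of an explicit series (Proposition \ref{prop:scalar}). In particular, the systems in \cite[Sections 2.1.1 and 4.1]{DF} are then uniquely solvable.
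\end{enumerate}
Condition \eqref{C} excludes some scalar models of \cite{DF}, such as those with an atom at $V=1$ or with $V$ uniform on $(0,1)$. We do not treat Markov modulation or the integer-valued models.

The determinants we use are those of Fredholm \cite{Fre} and von Koch (see \cite{GGK}). Their evaluation through periodic orbits, and the exponent $1+1/d$, go back to Ruelle \cite{Ru} and Fried \cite{Fri}. Cipriano and Jurga \cite{CJ}, following an idea of Jenkinson and Pollicott, used this technique for stationary laws of analytic iterated function systems. Operator methods for killed autoregressive sequences appear in \cite{HKW}. The maps in \eqref{rec} are not analytic, but in the phase-type case the maps that act on the transform argument are. Our main step is an identity between the periodic orbits of these two systems, formula \eqref{dual} below. One side of it is explicit, and the other shows that the denominators do not vanish.

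Positive constants whose values do not matter are denoted by $C$ and $c$.

\section{Autoregressive queues with general dependence and non-rational transforms}

\subsection{Periodic solutions}
Each map $F_j(x)=[V_jx+Y_j]^+$ contracts distances by the factor $\rho$. Hence, for every $n\ge1$, there is exactly one sequence $x_0,\ldots,x_n$ with $x_j=F_j(x_{j-1})$ and $x_n=x_0$. Let $P_j$ be the diagonal matrix whose $i$th diagonal entry is $0$ if $(V_jx_{j-1}+Y_j)_i<0$ and $1$ otherwise. Define the \emph{cycle sums} $t_n$ by
\begin{equation}\label{tn}
D_n=P_nV_n\cdots P_1V_1,\qquad t_n=E\,\frac1{\det(I-D_n)} .
\end{equation}
The eigenvalues of the real matrix $D_n$ have modulus at most $\rho^n$. So $\det(I-D_n)$ lies between $(1-\rho^n)^d$ and $(1+\rho^n)^d$, and $t_n=1+O(\rho^n)$. Consequently
\begin{equation}\label{Delta}
\Delta(r)=\sum_{n\ge0}\Delta_nr^n:=\exp\Big(-\sum_{n\ge1}\frac{r^n}{n}(t_n-1)\Big)
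\end{equation}
is analytic and has no zeros in $|r|<1/\rho$, and $\Delta(1)>0$. Its coefficients follow from $\Delta_0=1$ and $n\Delta_n=-\sum_{j=1}^n(t_j-1)\Delta_{n-j}$. With $z_{-1}=0$, put
\[
N_n(s)=\sum_{j=0}^n\Delta_{n-j}\,\big(z_j(s)-z_{j-1}(s)\big),\qquad N(r,s)=\sum_{n\ge0}N_n(s)r^n .
\]
Both $\Delta_n$ and $N_n(s)$ involve only $n$ steps of the recursion, and
\begin{equation}\label{ratio}
Z_w(r,s)=\frac{N(r,s)}{(1-r)\Delta(r)},\qquad |r|<1 .
\end{equation}
So far \eqref{ratio} merely restates the definition of $N$. What has to be proved is that the factor $(1-r)\Delta(r)$ removes every singularity of $Z_w(\cdot,s)$ in the complex plane.

\subsection{Transient analysis}
In the rest of this section we assume the following.
\begin{enumerate}
\item[(D)] For some $\eta>0$ we can write $Y=Y'+Y''$, where $Ee^{\eta\|[Y']^+\|}<\infty$ and, given $(V,Y')$, the vector $Y''$ has a density bounded by $Ce^{-2\eta\|y\|}$.
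\end{enumerate}
The law of $(V,Y')$ is otherwise arbitrary. For parallel queues with a common interarrival time $A$, one may take $Y'=-(A,\ldots,A)$ and $Y''=B$. Alternatively, $Y''$ may be a delay with a uniform or Gaussian law, and then the service times need no density.

Fix a jointly measurable version of the conditional density that satisfies the bound everywhere. Let $\pi$ be the resulting conditional density of $Y$ given $(V,Y')$. Let $\nu$ be Lebesgue measure on $\R$ plus a unit mass at $0$. The chain \eqref{rec} has, with respect to $\nu^d$ on $\R_+^d$, the transition density
\[
p(x,y)=E\int\pi(y-\ell-Vx)\,d\ell .
\]
Here $\ell$ ranges over the nonnegative vectors supported on $\{i:y_i=0\}$, and there is no integration if this set is empty.

For $\xi=y-\ell-Vx-Y'$ we have $y=[Vx+Y'+\xi]^+$, and therefore
\begin{equation}\label{tri}
\|\xi\|\ge\|y\|-\rho\|x\|-\|[Y']^+\| .
\end{equation}
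The integrand is at most $Ce^{-\eta\|\xi\|}e^{-\eta\|\xi\|}$. We apply \eqref{tri} to one exponential and integrate the other over $\ell$. This gives
\begin{equation}\label{kbound}
p(x,y)\le Ce^{\eta\rho\|x\|-\eta\|y\|}.
\end{equation}

Next we identify the cyclic integrals of $p$. Condition on $(V_j,Y_j')$, $j\le n$, and let $\pi_j$ be the conditional density of $Y_j$. With $y_0:=y_n$, consider the map
\[
(y_1,\ldots,y_n)\mapsto\big(y_j-V_j[y_{j-1}]^+\big)_{j=1}^n .
\]
It is a bijection of $\R^{nd}$, because the periodic solution exists and is unique. The preimage of $(Y_j)$ is given by $y_j=V_jx_{j-1}+Y_j$. On each open orthant the map is linear and block cyclic, with determinant $\det(I-D_n)$. This Jacobian cancels the weight in \eqref{tn}, so
\[
t_n=E\int_{\R^{nd}}\prod_{j=1}^n\pi_j\big(y_j-V_j[y_{j-1}]^+\big)\,dy .
\]
Integrating out the negative coordinates and using the independence of the steps, we get
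\begin{equation}\label{cyc}
t_n=\int p(x_n,x_1)p(x_1,x_2)\cdots p(x_{n-1},x_n)\,\nu^{nd}(dx).
\end{equation}

It follows that, as formal power series,
\begin{align}
(1-r)\Delta(r)&=\sum_{n\ge0}\frac{(-r)^n}{n!}\int\det\big(p(x_i,x_j)\big)_{i,j=1}^n\,\nu^{nd}(dx),\label{F1}\\
N(r,s)&=\sum_{n\ge0}\frac{(-r)^n}{n!}\int\det\begin{pmatrix}e^{-s\cdot w}&p(w,x_j)\\ e^{-s\cdot x_i}&p(x_i,x_j)\end{pmatrix}_{i,j=1}^n\nu^{nd}(dx).\label{F2}
\end{align}
To see this, expand the determinants over permutations and split each permutation into cycles. By \eqref{cyc}, a cycle of length $m$ that avoids the border row and column contributes $(-1)^{m-1}t_m$. The exponential formula then turns the right-hand side of \eqref{F1} into $\exp(-\sum_mt_mr^m/m)=(1-r)\Delta(r)$. In \eqref{F2}, a cycle through the border and $m$ further indices contributes $(-1)^mz_m(s)$, and it can be chosen in $n!/(n-m)!$ ways. This produces the additional factor $Z_w(r,s)$.

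Now take the factor $e^{\eta\rho\|x_i\|}$ out of row $i$ and the factor $e^{-\eta\|x_j\|}$ out of column $j$. By \eqref{kbound} the remaining entries are bounded, uniformly in $\operatorname{Re}s_i\ge0$. Hadamard's inequality bounds both determinants by
\[
C^{n+1}(n+1)^{(n+1)/2}\prod_{i=1}^ne^{-\eta(1-\rho)\|x_i\|}.
\]
Hence the coefficients in \eqref{F1} and \eqref{F2} are $O(C^nn^{-n/2})$, and both series are entire. The series \eqref{F1} vanishes at $r=1$, since $\Delta$ is analytic there. So $-\Delta_n$ is the sum of its coefficients of index greater than $n$, and it obeys a bound of the same form.

\subsection{Stationary analysis}\label{sec:stat}
Suppose that $E\log(1+\|[Y]^+\|)<\infty$, which is implied by (D). The $n$th increment of the backward iterates $F_1\circ\dots\circ F_n(w)$ has norm at most $\rho^{n-1}(2\|w\|+\|[Y_n]^+\|)$, which is almost surely summable. So $W_n$ converges in law to the unique stationary distribution; see also \cite{DiF}. By Abel's theorem, $(1-r)Z_w(r,s)\to Z(s)$ as $r\uparrow1$. Finally, $\sum_{j\le n}N_j(s)=\sum_{j\le n}\Delta_jz_{n-j}(s)$. We have thus proved the following.

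\begin{theorem}\label{thm:gen}
Assume \eqref{C} and {\rm(D)}. Then $\Delta$ and $N(\cdot,s)$ are entire, and $\Delta$ has no zeros in $|r|<1/\rho$. Formula \eqref{ratio} continues $Z_w(\cdot,s)$ meromorphically to the whole plane, and
\begin{equation}\label{statf}
Z(s)=\frac{N(1,s)}{\Delta(1)} .
\end{equation}
For fixed $w$ there is a constant $C$ such that, with $\varepsilon_n=C^nn^{-n/2}$,
\begin{equation}\label{rate}
|\Delta_n|+|N_n(s)|=O(\varepsilon_n),\qquad
Z(s)=\frac{\sum_{j=0}^n\Delta_j\,z_{n-j}(s)}{\sum_{j=0}^n\Delta_j}+O(\varepsilon_n)
\end{equation}
as $n\to\infty$, uniformly in $\operatorname{Re}s_i\ge0$.
\end{theorem}

\begin{remark}
The zeros $r_j$ of $\Delta$ describe the approach to stationarity to all orders. If no zero has modulus $R>1$, the residue theorem gives
\[
z_n(s)=Z(s)+\sum_{|r_j|<R}Q_j(n,s)\,r_j^{-n}+O(R^{-n}),
\]
where the $Q_j$ are polynomials in $n$.
\end{remark}

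\begin{remark}
Inequality \eqref{tri} only needs \eqref{C} for the positive parts of the entries of $V$. Under this weaker condition and (D), $Z_w(r,s)$ is therefore still the ratio of the entire series on the right of \eqref{F2} and \eqref{F1}, however large the negative entries are. We then make no claim about \eqref{tn} or the zero-free disc.
\end{remark}

\begin{remark}
In the excluded case $d=1$, $V=1$, the periodic solution is unique exactly when $Y_1+\dots+Y_n<0$, and then $D_n=0$. So $(1-r)\Delta(r)$ is the counterpart of the factor $\exp(-\sum_nr^nP(Y_1+\dots+Y_n<0)/n)$ of classical fluctuation theory \cite{Sp}.
\end{remark}

\section{Interarrival times with an additive delay of phase type}
We now replace (D) by the following assumption. The part of the interarrival time other than the delay $J$ is absorbed into $V$ and $B$.
\begin{enumerate}
\item[(P)] The entries of $V$ are nonnegative, and $Y=B-J$ with $B\ge0$. Each step has a random finite, possibly empty, list of \emph{phases} $(i_1,\delta_1),\ldots,(i_\kappa,\delta_\kappa)$, with $i_l\in\{1,\ldots,d\}$ and $\delta_l>0$. Given $\omega=(V,B,\text{list})$, we have $J_i=\sum_{l:i_l=i}\tau_l$, where the $\tau_l\sim\exp(\delta_l)$ are independent.
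\end{enumerate}
The law of $\omega$ is arbitrary. Phase-type delays are obtained by letting the list record the visited states; their rates are bounded. For $d=1$, (P) contains the following structures from \cite{DF}.
\begin{itemize}
\item If $A=GB+J$ with $G\le1$, replace $B$ by $(1-G)B$. For a value $G>1$ and $B\sim\exp(\mu)$, replace $B$ by $0$ and add a phase of rate $\mu/(G-1)$.
\item If $A=G(W+B)+J$, take $V=1-G$ and replace $B$ by $(1-G)B$.
\item A subtracting delay corresponds to an empty list.
\item In the threshold model, the multiplier and the rate depend on whether the service requirement exceeds the threshold.
\end{itemize}

\subsection{The functional equation}
For $x\ge0$ and $\tau\sim\exp(\delta)$ we have $Ee^{-s[x-\tau]^+}=(\delta e^{-sx}-se^{-\delta x})/(\delta-s)$. The phases can be subtracted one at a time, because $[[x-\tau]^+-\tau']^+=[x-\tau-\tau']^+$. Let $s^{i,\delta}$ be the vector $s$ with $s_i$ replaced by $\delta$, and define
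\begin{equation}\label{op}
\begin{gathered}
\mathcal C_\omega f(s)=e^{-s\cdot B}f(V^Ts),\qquad
\cR_{i,\delta}f(s)=\frac{\delta f(s)-s_if(s^{i,\delta})}{\delta-s_i},\\
\cL_\omega=\cR_{i_\kappa,\delta_\kappa}\cdots\cR_{i_1,\delta_1}\mathcal C_\omega,\qquad \cL=E\cL_\omega .
\end{gathered}
\end{equation}
Then $z_n=\cL^nz_0$ with $z_0(s)=e^{-s\cdot w}$, and $Z_w=z_0+r\cL Z_w$.

Fix $\omega_1,\ldots,\omega_n$ and a subset $S$ of their phases, which we call \emph{marked}. Start from a vector $s$ with weight $1$, and pass through the steps $j=n,n-1,\ldots,1$ as follows.
\begin{itemize}
\item Visit the phases $(i,\delta)$ of step $j$ in reverse order. At an unmarked phase, multiply the weight by $\delta/(\delta-s_i)$. At a marked phase, multiply it by $-s_i/(\delta-s_i)$ and then replace $s_i$ by $\delta$.
\item Multiply the weight by $e^{-s\cdot B_j}$ and then replace $s$ by $V_j^Ts$.
\end{itemize}
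Call the final weight $g_S(s)$ and the final vector $\theta_S(s)$. By \eqref{op},
\begin{equation}\label{paths}
\cL_{\omega_n}\cdots\cL_{\omega_1}f(s)=\sum_Sg_S(s)f(\theta_S(s)).
\end{equation}
Let $D_S=P_nV_n\cdots P_1V_1$, where $P_j$ now annihilates the coordinates that have a marked phase in step $j$. The map $\theta_S$ is affine with linear part $D_S^T$. It therefore has exactly one fixed point,
\[
s_S=(I-D_S^T)^{-1}\theta_S(0)\ge0 .
\]

\subsection{Evaluation of the cycle sums}
We first treat a static reflection problem. The proof uses a signed decomposition of a polytope into cones, in the spirit of Lawrence \cite{Law}.

\begin{lemma}\label{lem:dual}
Let $H$ be a nonnegative $m\times m$ matrix with spectral radius less than one, let $b\in\R_+^m$, and let $\tau_l\sim\exp(\delta_l)$ be independent. Let $y$ be the unique solution of $y=H[y]^++b-\tau$, and put $S^*=\{l:y_l<0\}$. For $S\subseteq\{1,\ldots,m\}$ with complement $T$, put $h_S=\det(I-H_{TT})$. Define vectors $\sigma,\tilde\sigma$, depending on $S$, by
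\[
\sigma=H^T\tilde\sigma,\qquad \tilde\sigma_l=\delta_l\ \ (l\in S),\qquad \tilde\sigma_l=\sigma_l\ \ (l\notin S).
\]
Then the denominators $\delta_l-\sigma_l$ vanish only for $\delta$ in finitely many hyperplanes, and outside these
\begin{equation}\label{lcp}
E\,\frac1{h_{S^*}}=\sum_S\frac{e^{-\tilde\sigma\cdot b}}{h_S}\prod_{l\in S}\frac{-\sigma_l}{\delta_l-\sigma_l}\prod_{l\notin S}\frac{\delta_l}{\delta_l-\sigma_l}.
\end{equation}
The left-hand side extends to an entire function of $\delta$.
\end{lemma}

\begin{proof}
The map $y\mapsto H[y]^++b-\tau$ is a contraction in a suitable weighted norm. So $y\mapsto\tau=H[y]^++b-y$ is a bijection of $\R^m$. On the open orthant whose negative coordinates are those in $S$, its Jacobian has absolute value $h_S>0$. For $\xi\in\R^m$ write $U=H\xi+b$ and
\[
\varphi_l(\xi)=\delta_le^{-\delta_l(U_l-\xi_l)}\,1(\xi_l<U_l,\ \xi_l\ne0),\qquad
\psi_l(\xi)=e^{-\delta_lU_l}\big(1(\xi_l=0)-\delta_le^{\delta_l\xi_l}1(\xi_l<0)\big).
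\]
Change variables from $\tau$ to $y$, put $\xi=[y]^+$, and integrate out the negative $y_l$. This yields
\begin{equation}\label{poly}
E\,\frac1{h_{S^*}}=\int_{\R_+^m}\prod_l(\varphi_l+\psi_l)\,d\nu^m .
\end{equation}
The integrand is supported in the bounded set $0\le\xi\le(I-H)^{-1}b$, so the integral is entire in $\delta$.

We claim that the product vanishes outside $\R_+^m$. If $\xi_l<0$, then $\varphi_l+\psi_l\ne0$ forces $U_l\le\xi_l$, and hence $-\xi_l\le(H[-\xi]^+)_l$. So wherever the product is nonzero, $[-\xi]^+\le H[-\xi]^+$. Since $H^k\to0$, this gives $\xi\ge0$. We may therefore integrate over all of $\R^m$ in \eqref{poly}.

Suppose first that $\delta$ lies in the nonempty open set where $\delta>0$ and $H^T\delta<\delta$. The vector $\delta-\tilde\sigma$ vanishes on $S$, and its remaining coordinates are obtained by applying the nonnegative matrix $((I-H_{TT})^{-1})^T$ to those of $\delta-H^T\delta$. So $\tilde\sigma\le\delta$, and $\sigma\le H^T\delta<\delta$. In particular, no linear form $\delta_l-\sigma_l$ is identically zero.

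Expand the product and consider the term $\prod_{l\in S}\psi_l\prod_{l\notin S}\varphi_l$. For $l\notin S$ substitute $v_l=U_l-\xi_l$, which produces the factor $1/h_S$. From $\tilde\sigma\cdot U=\tilde\sigma\cdot b+\sigma\cdot\xi$ we get
\[
\sum_{l\in S}\delta_lU_l=\tilde\sigma\cdot b+\sum_{l\in S}\sigma_l\xi_l-\sum_{l\notin S}\sigma_lv_l .
\]
The integral of this term is therefore the absolutely convergent expression
\[
\frac{e^{-\tilde\sigma\cdot b}}{h_S}\prod_{l\in S}\Big(1-\int_{-\infty}^0\delta_le^{(\delta_l-\sigma_l)x}dx\Big)\prod_{l\notin S}\int_0^\infty\delta_le^{-(\delta_l-\sigma_l)v}dv,
\]
which is the term of index $S$ in \eqref{lcp}. The other values of $\delta$ follow by analytic continuation.
\end{proof}

We now reduce the periodic problem to Lemma \ref{lem:dual}. Keep $\omega_1,\ldots,\omega_n$ fixed and number their $m$ phases in order of time. Consider the following \emph{cut system}. It starts from $x_0\in\R^d$ and applies the maps $x\mapsto V_jx+B_j$ as usual. At phase $l$, it records the current value $U_l$ of coordinate $i_l$ and overwrites that coordinate with a free variable $\xi_l$. Then
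\[
x_n=G_{00}x_0+G_{01}\xi+b_0,\qquad U=G_{10}x_0+G_{11}\xi+b_1 .
\]
All entries are nonnegative, $G_{11}$ is strictly lower triangular, and $G_{00}$ is the matrix $D_S$ with all phases marked. Imposing $x_n=x_0$ gives $U=H\xi+b$, where $b\ge0$ and
\[
H=G_{11}+G_{10}(I-G_{00})^{-1}G_{01}\ge0 .
\]

Let $T$ be the complement of $S$, and let $G_{0T},G_{T0},G_{TT}$ be the blocks restricted to the phases in $T$. Setting $\xi_l=0$ on $S$ and $\xi_l=U_l$ on $T$ shows that $D_S=G_{00}+G_{0T}(I-G_{TT})^{-1}G_{T0}$. We compute the determinant of
\[
\begin{pmatrix}I-G_{00}&-G_{0T}\\-G_{T0}&I-G_{TT}\end{pmatrix}
\]
by each of its two Schur complements. Since $\det(I-G_{TT})=1$, this gives
\begin{equation}\label{schur}
\det(I-D_S)=\det(I-G_{00})\,h_S .
\end{equation}
Thus all principal minors of $I-H$ are positive. For a nonnegative matrix $H$, this is equivalent to a spectral radius less than one \cite[Chapter 6]{BP}, so the lemma applies. The periodic solution of \eqref{rec} corresponds to $\xi=[U-\tau]^+$. A coordinate has a negative argument in step $j$ exactly when $U_l<\tau_l$ for one of its phases in that step. Hence $D_n=D_{S^*}$.

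Next, start the backward pass from $s_S$. Let $\sigma_l$ and $\tilde\sigma_l$ be the values of coordinate $i_l$ when the pass reaches and leaves phase $l$. Let $s^{(j)}$ be the vector used in the factor $e^{-s\cdot B_j}$. Follow, forward in time, the scalar product of this trajectory with the state of the cut system. It increases by $s^{(j)}\cdot B_j$ at the $j$th affine map, and by $\sigma_l\xi_l-\tilde\sigma_lU_l$ at phase $l$. Both trajectories are periodic, so
\[
\sum_js^{(j)}\cdot B_j+\sigma\cdot\xi=\tilde\sigma\cdot(H\xi+b)\qquad\text{for all }\xi .
\]
Therefore $\sigma=H^T\tilde\sigma$ and $\sum_js^{(j)}\cdot B_j=\tilde\sigma\cdot b$. The term of index $S$ in \eqref{lcp} is thus $g_S(s_S)/h_S$. With \eqref{schur} we arrive at
\begin{equation}\label{dual}
E\Big(\frac1{\det(I-D_n)}\,\Big|\,\omega_1,\ldots,\omega_n\Big)=\sum_S\frac{g_S(s_S)}{\det(I-D_S)} .
\end{equation}
If a denominator vanishes, as happens for Erlang delays, the sums in \eqref{paths} and \eqref{dual} are understood as limits in the rates. These limits exist because the left-hand sides are continuous in the rates.

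\subsection{Transient and stationary analysis}
Let $\cA$ be the Banach algebra of power series $f=\sum_{k\in\mathbb N_0^d}f_k\zeta^k$ with norm $\|f\|_\cA=\sum_k|f_k|$. For an operator $K$ on $\cA$, write $K_{kk'}=[\zeta^k]K\zeta^{k'}$ and $\tr K=\sum_kK_{kk}$. The next estimate is of a standard kind \cite{GGK,Fri}; we include the short proof.

\begin{lemma}\label{lem:koch}
Let $K$ be a bounded operator on $\cA$ with $\|K\zeta^k\|_\cA\le Mq^{|k|}$, where $0<q<1$. Define numbers $\gamma_m$ and operators $K_m$ by
\begin{equation}\label{gam}
\sum_{m\ge0}\gamma_mv^m=\exp\Big(-\sum_{m\ge1}\frac{v^m}m\tr K^m\Big),\qquad K_m=\sum_{j=0}^m\gamma_{m-j}K^j .
\end{equation}
Then $|\gamma_m|+\|K_m\|\le C\exp(-cm^{1+1/d})$, where $C$ and $c$ depend only on $M,q,d$. Moreover, $(\sum_mK_m)(I-K)=(\sum_m\gamma_m)I$.
\end{lemma}

\begin{proof}
Suppose first that $K$ has finitely many nonzero entries. Then $\sum_m\gamma_mv^m=\det(I-vK)$, so $(-1)^m\gamma_m$ is the sum of the principal minors of order $m$. For $f\in\cA$ and a functional $\lambda$, both of norm at most one, Cramer's rule gives
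\[
\lambda(K_mf)=(-1)^m\sum_\Lambda\det\begin{pmatrix}\lambda(f)&\lambda(K\zeta^{k'})\\ f_k&K_{kk'}\end{pmatrix}_{k,k'\in\Lambda},
\]
where $\Lambda$ runs over the sets of $m$ multi-indices. A determinant is bounded by the product of the $\ell^1$ norms of its columns. So $|\gamma_m|$ and $\|K_m\|$ are at most $2(2M)^m\sum_\Lambda\prod_{k\in\Lambda}q^{|k|}$.

At most $(j+1)^d$ multi-indices satisfy $|k|\le j$, whence $\sum_{k\in\Lambda}|k|\ge\frac d{d+1}m^{1+1/d}-m$. Use this for half of each exponent. For the other half use $\sum_\Lambda\prod_{k\in\Lambda}q^{|k|/2}\le(1-\sqrt q)^{-dm}$. This proves the bound.

A general $K$ is the limit of its finite sections in the norm $\sum_k\|K\zeta^k\|_\cA$. This norm is submultiplicative and dominates both the trace and the operator norm, so the bound passes to the limit. The last assertion follows by summing $K_m-K_{m-1}K=\gamma_mI$.
\end{proof}

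We also use Good's form of the Lagrange inversion formula \cite{Good,Ges}. If $g$ is analytic near $0\in\mathbb C^d$ and $\theta$ is affine with linear part $\theta'$, then for small $|v|$
\begin{equation}\label{good}
\sum_kv^{|k|}[\zeta^k]\big(g(\zeta)\theta(\zeta)^k\big)=\frac{g(\zeta(v))}{\det(I-v\theta')},\qquad\text{where }\zeta(v)=v\,\theta(\zeta(v)).
\end{equation}

Assume now that the rates are bounded by a constant and that $B$ has an exponential moment. Multiply $u$ by a scalar so that every $u_i$ exceeds all rates. Choose $\eta>0$ with $M:=Ee^{\eta\|B\|}<\infty$, and introduce $\zeta$ by
\[
s_i=u_i\big(1-(1+\eta)\zeta_i\big).
\]
We make three observations.
\begin{itemize}
\item For $x\ge0$, the function $e^{-s\cdot x}$ has nonnegative coefficients and norm $e^{\eta\|x\|}$.
\item Put $\rho_j=\sum_iu_iV_{ij}/u_j\le\rho$. The substitution $s\mapsto V^Ts$ turns $\zeta_j$ into
\[
\frac{1-\rho_j}{1+\eta}+\sum_i\frac{u_iV_{ij}}{u_j}\zeta_i .
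\]
This has nonnegative coefficients and norm at most $q:=(1+\rho\eta)/(1+\eta)<1$.
\item With $y=1-s_i/u_i=(1+\eta)\zeta_i$ and $y_0=1-\delta/u_i\in(0,1)$, we have
\[
\cR_{i,\delta}\,y^k=y_0^k+(1-y_0)\sum_{j<k}y_0^{k-1-j}y^j .
\]
This is a convex combination of $1,y,\ldots,y^k$. So $\cR_{i,\delta}$ has nonnegative entries and norm at most one.
\end{itemize}
Hence $\|\cL_\omega\zeta^k\|_\cA\le e^{\eta\|B\|}q^{|k|}$ and $\|\cL\zeta^k\|_\cA\le Mq^{|k|}$.

Let $\mathcal T=\cL_{\omega_n}\cdots\cL_{\omega_1}$. For rates outside finitely many hyperplanes, every $g_S$ is analytic both at $s_S$ and at $s=u$, that is, at $\zeta=0$. For such rates apply \eqref{good} to each term of \eqref{paths}. We obtain, for small $|v|$,
\[
\sum_kv^{|k|}\mathcal T_{kk}=\sum_S\frac{g_S(\zeta_S(v))}{\det(I-vD_S)},
\]
where $g_S$ is read as a function of $\zeta$. In $|v|<1/q$ the left-hand side is analytic and the right-hand side is meromorphic. At $v=1$ the point $\zeta_S(1)$ corresponds to $s_S$. So $\tr\mathcal T$ equals \eqref{dual}.

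This extends to all rates by continuity, since $\mathcal T_{kk}$ is a polynomial in the rates and is $O(q^{|k|})$ uniformly in them. All entries are nonnegative, so taking expectations gives
\[
\tr\cL^n=t_n .
\]

Apply Lemma \ref{lem:koch} with $K=\cL$. Then $\sum_n\gamma_nr^n=(1-r)\Delta(r)$ and $K_nz_0=N_n$. As before, $\Delta_n=-\sum_{j>n}\gamma_j$. The norm of $\cA$ dominates the supremum over the polydisc $|s_i-u_i|\le(1+\eta)u_i$. Replacing $(u,\eta)$ by $(Lu,\eta/L)$ with $L$ large, we can make this polydisc contain any given bounded subset of $\{\operatorname{Re}s_i\ge0\}$. The argument of Section \ref{sec:stat} now completes the proof of the following theorem.

\begin{theorem}\label{thm:ph}
Assume \eqref{C} and {\rm(P)}. Then
\begin{equation}\label{explicit}
z_n(s)=E\sum_Sg_S(s)\,e^{-w\cdot\theta_S(s)},\qquad t_n=E\sum_S\frac{g_S(s_S)}{\det(I-D_S)} .
\end{equation}
Suppose in addition that the rates are bounded and $Ee^{\eta\|B\|}<\infty$ for some $\eta>0$. Then $\Delta$ and $N(\cdot,s)$ are entire, and the transient and stationary transforms are given by \eqref{ratio} and \eqref{statf}. On every bounded subset of $\{\operatorname{Re}s_i\ge0\}$, \eqref{rate} holds uniformly with $\varepsilon_n=\exp(-cn^{1+1/d})$ for some $c>0$.
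\end{theorem}

\begin{remark}
The trajectories do not depend on the $B_j$. Suppose that $V$ and the list of phases take finitely many values and that no denominator vanishes. Then each expression in \eqref{explicit} is a finite sum of products of $n$ conditional LSTs of $B$ with elementary factors. For instance, take $V=\operatorname{diag}(a_1,a_2)$, exponential delays with rates $\delta_1,\delta_2$, and service times with joint LST $\phi$. Then
\[
t_1=\frac{1-a_1\phi(\delta_1,0)-a_2\phi(0,\delta_2)+a_1a_2\phi(\delta_1,\delta_2)}{(1-a_1)(1-a_2)} .
\]
\end{remark}

\section{M/G/1-type autoregressive queues with heavy-tailed service times}\label{sec:heavy}
To dispense with exponential moments we expand in the number of steps that contain a marked phase, rather than in time. Besides \eqref{C} and (P) we assume the following.
\begin{enumerate}
\item[(E)] In each step, coordinate $i$ has at most one phase, and its rate is the constant $u_i$ in \eqref{C}. There is a constant $\epsilon>0$ such that $V_{ij}\ge\epsilon$ for all $j$ whenever coordinate $i$ has a phase.
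\end{enumerate}
Recursion \eqref{arp} is of this type if $a_j>0$, $\sum_ja_j<1$, and the $A_n\sim\exp(\delta)$ are independent of the service times. Indeed, only the first coordinate has a phase, and for $u$ we take the left Perron vector of the companion matrix with $u_1=\delta$.

\subsection{Transient analysis}
Write $\cL=\cL_0+\cL_1$, where $\cL_0$ is the contribution of the empty marking to one step. Thus $\cL_0f(s)=E(e^{-s\cdot Y}f(V^Ts))$ describes a step without reflection. Fix $\bar\rho\in(\rho,1)$, and now introduce $\zeta$ by
\[
s_i=\bar\rho u_i(1-\zeta_i)/2 .
\]
For $x\ge0$ the function $e^{-s\cdot x}$ has nonnegative coefficients and norm one. So the LST of every law on $\R_+^d$ belongs to $\cA$.

Consider one step. Let $\alpha_j$ and $\beta_j$ be the sums of $u_iV_{ij}/u_j$ over the marked coordinates $i$ and over the other coordinates, respectively, so that $\alpha_j+\beta_j\le\rho$. The step turns $\zeta_j$ into an affine function of norm
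\[
|1-\beta_j-2\alpha_j/\bar\rho|+\beta_j\le\max\{1-2\alpha_j/\bar\rho,\ 2\rho/\bar\rho-1\}.
\]
This is always at most one. By (E), it is at most a constant $q<1$ if the step contains a marked phase; we then call the step marked.

After $n$ unmarked steps, the current coordinate $s_i$ has norm at most $\bar\rho\rho^nu_i$. The factor $u_i/(u_i-s_i)$ then has norm at most $(1-\bar\rho\rho^n)^{-1}$, and the factor $-s_i/(u_i-s_i)$ has norm at most $\bar\rho\rho^n(1-\bar\rho\rho^n)^{-1}$. The exponential factors have norm at most one. Since $\prod_n(1-\bar\rho\rho^n)>0$, we obtain
\[
\|\cL_0^n\|\le C,\qquad \|\cL_0^n\cL_1\zeta^k\|_\cA\le C\rho^nq^{|k|},
\]
and the same bounds hold for each realization before averaging. Define
\[
\Phi_w(r,\cdot)=\sum_{n\ge0}r^n\cL_0^nz_0\quad(|r|<1),\qquad K(r)=\sum_{n\ge0}r^{n+1}\cL_0^n\cL_1\quad(|r|<1/\rho).
\]
These are the infinite sums of products familiar from the scalar theory. Iterating the unreflected part of $Z_w=z_0+r\cL Z_w$ gives
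\begin{equation}\label{bdry}
(I-K(r))Z_w=\Phi_w .
\end{equation}

Lemma \ref{lem:koch} applies to $K(r)$, locally uniformly in $|r|<1/\rho$. Let $\gamma_m(r)$ and $K_m(r)$ be given by \eqref{gam}, and put $\Gamma(r)=\sum_m\gamma_m(r)$, an analytic function in that disc.

The operator $K(r)^m$ is an absolutely convergent sum of averages of operators $f\mapsto g_S\cdot f\circ\theta_S$. In each of them $g_S\in\cA$, and the components of $\theta_S$ have norm at most $q$ in the variable $\zeta$. Both sides of \eqref{good} are then analytic in $|v|<1/q$, and we may set $v=1$. Hence
\begin{equation}\label{trK}
\tr K(r)^m=\sum_{n\ge m}r^n\,E\sum_{S\in\mathcal S_{n,m}}\frac{g_S(s_S)}{\det(I-D_S)} .
\end{equation}
Here $\mathcal S_{n,m}$ consists of the markings of $n$ steps with exactly $m$ marked steps, step $1$ being one of them.

It remains to show that $\Gamma(r)\ne0$. A periodic trajectory reaches each phase with $0\le s_i\le\rho u_i$. So no denominator in \eqref{dual} vanishes, and the absolute values of its terms sum to at most $C^n$. Each term is unchanged by a cyclic rotation of the steps, and the steps are i.i.d. The expectation in \eqref{trK} is therefore $m/n$ times the contribution to $t_n$ of all markings with $m$ marked steps. The empty marking contributes
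\[
t_n^0=E\,\frac1{\det(I-V_n\cdots V_1)}=1+O(\rho^n).
\]
For small $|r|$ we may rearrange, and we find $\sum_m\tr K(r)^m/m=\sum_nr^n(t_n-t_n^0)/n$. By analytic continuation,
\begin{equation}\label{Gamma}
\Gamma(r)=\exp\Big(\sum_{n\ge1}\frac{r^n}n(t_n^0-t_n)\Big),\qquad|r|<1/\rho .
\end{equation}
Furthermore, $0\le D_n\le V_n\cdots V_1$ entrywise, and $-\log\det(I-D)=\sum_k\tr D^k/k$. So $t_n\le t_n^0$, and $\Gamma(r)\ge1$ for $0\le r\le1$. The last assertion of Lemma \ref{lem:koch} now solves \eqref{bdry}.

\subsection{Stationary analysis}
Let $E\log(1+\|B\|)<\infty$, so that $Z$ exists and $Z=\cL Z$. Then
\[
Z=\cL_0^nZ+\sum_{j<n}\cL_0^j\cL_1Z,
\]
so $\cL_0^nZ$ converges in $\cA$ to $\Phi:=(I-K(1))Z$. The weights in $\cL_0^n$ are uniformly bounded, its arguments are $O(\rho^n)$, and $Z$ is continuous at $0$. Hence $\cL_0^n(Z-1)\to0$ pointwise, and
\[
\Phi(s)=\lim_{n\to\infty}(\cL_0^n1)(s).
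\]
For a constant matrix this is the infinite product $\prod_{j\ge0}\phi_Y((V^T)^js)$, where $\phi_Y(s)=Ee^{-s\cdot Y}$. We summarize these results.

\begin{theorem}\label{thm:heavy}
Assume \eqref{C}, {\rm(P)} and {\rm(E)}. Let $\rho<\bar\rho<1$ and $|s_i-\bar\rho u_i/2|\le\bar\rho u_i/2$ for all $i$. For any law of $B$,
\[
Z_w(r,s)=\frac1{\Gamma(r)}\sum_{m\ge0}\big(K_m(r)\Phi_w(r,\cdot)\big)(s),\qquad|r|<1 .
\]
If $E\log(1+\|B\|)<\infty$, then also
\[
Z(s)=\frac1{\Gamma(1)}\sum_{m\ge0}\big(K_m(1)\Phi\big)(s).
\]
The operators $K_m(r)$ are given by \eqref{gam} and \eqref{trK}. The denominator satisfies \eqref{Gamma} and does not vanish. For fixed $r$, the $m$th terms of these series and of $\Gamma=\sum_m\gamma_m$ are $O(\exp(-cm^{1+1/d}))$, uniformly in $s$.
\end{theorem}

The values on this polydisc determine both transforms by analytic continuation.

\begin{remark}
For $d=1$ the operator $K(r)$ has rank at most one, and all terms with $m\ge2$ vanish. With a constant multiplier we recover the solution in \cite[Section 2.1.3]{DF}, and $\Gamma(1)$ is the denominator of formula (17) there.
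\end{remark}

\section{The scalar case}

\subsection{The determinant of the linear system}
Let $d=1$ and assume (P). Suppose that $V$ takes finitely many values in $(0,1)$, and that the phases of one step have distinct rates from a finite set $\{\delta_1,\ldots,\delta_L\}$. Call the rates \emph{nonresonant} if no $\delta_l$ equals some $\delta_j$ times a nonempty product of values of $V$.

Write $P(J>x\mid\omega)=\sum_l\alpha_le^{-\delta_lx}$ for $x\ge0$. A nonzero delay is then a signed mixture of exponentials, so
\[
\cL f=\cL_0f+\sum_{l=1}^L\lambda_l(f)\chi_l,\qquad \chi_l(s)=\frac{-s}{\delta_l-s},\qquad \lambda_l(f)=E\big(\alpha_le^{-\delta_lB}f(V\delta_l)\big).
\]
Iterating $\cL_0$ and applying $\lambda_j$ gives a linear system for the unknowns $\lambda_l(Z_w)$. Its matrix is $I-\widehat K(r)$, where
\[
\widehat K_{jl}(r)=\sum_{n\ge0}r^{n+1}\lambda_j(\cL_0^n\chi_l).
\]
The stationary system has matrix $I-\widehat K(1)$. After a partial fraction expansion, the systems in \cite[Sections 2.1.1 and 4.1]{DF} are of this form.

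For nonresonant rates the visited arguments avoid the poles and tend to zero geometrically. So $\lambda_j(\cL_0^n\chi_l)=O(\rho^n)$, and $\widehat K$ is analytic in $|r|<1/\rho$. Comparing the two expressions for $\cL_\omega$ shows that the nonempty markings of one step that end at the rate $\delta_l$ have total phase weight $\alpha_l\chi_l(s)$. Also, $D_S=0$ for every nonempty marking.

Hence $\tr\widehat K(r)^m$ is the right-hand side of \eqref{trK}. The denominators in \eqref{dual} are bounded away from zero, so the rotation argument that led to \eqref{Gamma} applies without change. Finally, $D_n$ equals either $0$ or $V_1\cdots V_n$. This proves the next result.

\begin{proposition}\label{prop:scalar}
In the setting of this subsection, with nonresonant rates and any law of $B$,
\[
\det\big(I-\widehat K(r)\big)=\exp\Big(\sum_{n\ge1}\frac{r^n}n\,E\Big(\frac{V_1\cdots V_n}{1-V_1\cdots V_n};\ D_n=0\Big)\Big),\qquad|r|<1/\rho .
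\]
In particular, the transient systems and the stationary system are nonsingular.
\end{proposition}

\subsection{Exponential service times and optimality of the exponent}
Take $V=a\in(0,1)$ and independent $B\sim\exp(\mu)$, $J\sim\exp(\delta)$. Put $\beta=\delta/\mu$ and $(x;a)_n=\prod_{j=0}^{n-1}(1-xa^j)$. Then
\[
\Gamma(r)=1-\widehat K_{11}(r)=\sum_{n\ge0}\frac{(ar)^n}{(a;a)_n(-\beta;a)_n} .
\]
Since $t_n^0-1=\sum_{k\ge1}a^{kn}$, formulas \eqref{Delta} and \eqref{Gamma} give $\Delta(r)=(ar;a)_\infty\Gamma(r)$. A limiting case of Heine's transformation \cite[(III.3)]{GR} states that, for $|x|<1$,
\[
(x;a)_\infty\sum_{n\ge0}\frac{x^n}{(a;a)_n(y;a)_n}=\sum_{n\ge0}\frac{a^{n(n-1)}(xy)^n}{(a;a)_n(y;a)_n}.
\]
Therefore
\[
\Delta_n=\frac{(-\beta)^na^{n^2}}{(a;a)_n(-\beta;a)_n}.
\]

So $\log\max_{|r|=R}|\Delta(r)|$ is of exact order $(\log R)^2$. By Hadamard's factorization theorem, $(1-r)\Delta(r)=\prod_j(1-r/r_j)$, and thus $t_n=\sum_jr_j^{-n}$. Let $\mathcal N(R)$ be the number of $r_j$ with $|r_j|\le R$. Then $\mathcal N(R)$ is not $o(\log R)$. Otherwise the logarithm of the maximum modulus would be at most
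\[
\sum_j\log\Big(1+\frac R{|r_j|}\Big)=\int_1^\infty\frac{R\,\mathcal N(x)}{x(x+R)}\,dx=o\big((\log R)^2\big).
\]

Now run $d$ independent copies of this queue. Their cycle sums are $t_n^d$, so their function $(1-r)\Delta(r)$ is $\prod_{j_1,\ldots,j_d}(1-r/(r_{j_1}\cdots r_{j_d}))$. It has at least $\mathcal N(R)^d$ zeros in $|r|\le R^d$. By Jensen's formula, the logarithm of its maximum modulus on $|r|=R^{2d}$ is at least $d\,\mathcal N(R)^d\log R$, which is not $o((\log R)^{d+1})$.

On the other hand, a bound $\Delta_n=O(\exp(-Cn^{1+1/d}))$ implies
\[
\log\max_{|r|=R}|\Delta(r)|\le C^{-d}(\log 2R)^{d+1}+O(1).
\]
Such a bound therefore cannot hold for every $C$.

\begin{proposition}\label{prop:sharp}
For every $d\ge1$ there is a model that satisfies all assumptions of Theorem \ref{thm:ph}, has an exponential delay in each coordinate, and has
\[
\limsup_{n\to\infty}n^{-1-1/d}\log|\Delta_n|>-\infty .
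\]
\end{proposition}

\section{Conclusion}
For uniformly contracting matrices, the periodic solutions of \eqref{rec} supply the denominator of the transient and stationary transforms. With light tails, this gives rapidly convergent formulas in every dimension under either the density condition (D) or the phase condition (P) with bounded rates. Under (P) all terms are explicit, and under (E) heavy tails are allowed.

Two cases remain open. One is a fast expansion for heavy-tailed service times when (E) fails, for example for diagonal matrices with $d\ge2$. There the transform argument can remain on the boundary of the half-space even after a marked phase. The other is the case of matrices that do not contract, which includes the multidimensional Lindley recursion.

\begin{thebibliography}{99}
\bibitem{ABR} I. Adan, O. Boxma and J. Resing. Functional equations with multiple recursive terms. \emph{Queueing Systems} 102 (2022), 7--23.
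\bibitem{BP} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{BLM} O. Boxma, A. L\"opker and M. Mandjes. On two classes of reflected autoregressive processes. \emph{J. Appl. Probab.} 57 (2020), 657--678.
\bibitem{BLMP} O. Boxma, A. L\"opker, M. Mandjes and Z. Palmowski. A multiplicative version of the Lindley recursion. \emph{Queueing Systems} 98 (2021), 225--245; arXiv:2003.00936.
\bibitem{BM} O. Boxma and M. Mandjes. Queueing and risk models with dependencies. \emph{Queueing Systems} 102 (2022), 69--86.
\bibitem{BMR} O. Boxma, M. Mandjes and J. Reed. On a class of reflected AR(1) processes. \emph{J. Appl. Probab.} 53 (2016), 818--832.
\bibitem{CJ} I. Cipriano and N. Jurga. Approximating integrals with respect to stationary probability measures of iterated function systems. arXiv:1907.03872.
\bibitem{DiF} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review} 41 (1999), 45--76.
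\bibitem{D24} I. Dimitriou. On Markov-dependent reflected autoregressive processes and related models. arXiv:2404.10361.
\bibitem{DA} I. Dimitriou and I. J. B. F. Adan. On vector-valued functional equations with multiple recursive terms. arXiv:2507.01871, version of April 2026.
\bibitem{DF} I. Dimitriou and D. Fiems. Some reflected autoregressive processes with dependencies. arXiv:2310.00404, version of October 2023.
\bibitem{Fre} I. Fredholm. Sur une classe d'\'equations fonctionnelles. \emph{Acta Math.} 27 (1903), 365--390.
\bibitem{Fri} D. Fried. The zeta functions of Ruelle and Selberg I. \emph{Ann. Sci. \'Ecole Norm. Sup.} 19 (1986), 491--517.
\bibitem{GR} G. Gasper and M. Rahman. \emph{Basic Hypergeometric Series}, 2nd edition. Cambridge University Press, 2004.
\bibitem{Ges} I. M. Gessel. A combinatorial proof of the multivariable Lagrange inversion formula. \emph{J. Combin. Theory Ser. A} 45 (1987), 178--195.
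\bibitem{GGK} I. Gohberg, S. Goldberg and N. Krupnik. \emph{Traces and Determinants of Linear Operators}. Birkh\"auser, 2000.
\bibitem{Good} I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 367--380.
\bibitem{HKW} G. Hinrichs, M. Kolb and V. Wachtel. Persistence of one-dimensional AR(1)-sequences. arXiv:1801.04485.
\bibitem{Huang} D. Huang. On a modified version of the Lindley recursion. \emph{Queueing Systems} 105 (2023), 271--289.
\bibitem{Law} J. Lawrence. Polytope volume computation. \emph{Math. Comp.} 57 (1991), 259--271.
\bibitem{Ru} D. Ruelle. Zeta-functions for expanding maps and Anosov flows. \emph{Invent. Math.} 34 (1976), 231--242.
\bibitem{Sp} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
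\end{thebibliography}

\end{document}
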